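\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{^{\mathrm T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Simple Proof of the Exactness and Strong Consistency of Sign-Perturbed Sums for Closed-Loop State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short, self-contained proof of the two guarantees that Szentp\'eteri and Cs\'aji established for the matrix-variate Sign-Perturbed Sums method with instrumental variables: exact coverage and strong consistency. A one-line cosine identity shows that the noise and its sign-perturbed copies are exchangeable. This yields exact coverage, and it also reduces consistency to a single fourth-moment estimate for the random signs of the algorithm, with the data held fixed. No law of large numbers is quoted. The proof also shows that, for state-space models, the growth conditions on the instruments and on the noise variances can both be dropped.
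\end{abstract}

\begin{keyword}
closed-loop identification \sep distribution-free methods \sep exchangeability \sep strong consistency
\end{keyword}

\end{frontmatter}

\section{Introduction}

A model identified from noisy data is of limited use in control unless its uncertainty is quantified. A \emph{confidence region} for its parameters should have the prescribed coverage probability for the sample at hand, and it should shrink to the true parameter as more data arrive.

The \emph{Sign-Perturbed Sums} (SPS) method achieves both goals for independent, symmetric noises of unknown distribution. For linear regression with exogenous regressors, its \emph{exact coverage} was proved in \cite{CCW} and its \emph{strong consistency} in \cite{WCC}. Instrumental variables were brought in by \cite{Volpe} to allow for feedback. Szentp\'eteri and Cs\'aji \cite{SC} extended that construction and both guarantees to closed-loop state-space models, under the name MIV-SPS. Later consistency results concern ARX systems without instruments \cite{Care} and a permutation-based variant \cite{RPS}, whose proof draws on that of \cite{Volpe}.

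Exact coverage is also an instance of the validity of \emph{randomization tests}. This is usually derived from a group structure, either by translating the group elements or by conditioning on an orbit \cite{Hoeffding,HG,Dobriban}; see \cite{Kolumban} for related ideas in system identification.

In \cite{Volpe,SC} the two guarantees are proved separately. The first rests on a chain of auxiliary lemmas, and the second on three applications of Kolmogorov's strong law, followed by a passage from pointwise to uniform convergence. Here, the symmetry behind the first guarantee also shortens the proof of the second. Our \emph{contributions} are the following:
\begin{enumerate}
\item Exact coverage is obtained from one identity for characteristic functions and a count.
\item Strong consistency is obtained from one elementary estimate for random signs and one inequality that holds on the whole region.
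\item Two of the eight assumptions of \cite{SC} are shown to be unnecessary for state-space models.
\end{enumerate}

Sections \ref{sec:setting} and \ref{sec:sps} recall the model and the method. Section \ref{sec:theory} states the theorems, Section \ref{sec:comparison} compares our proofs with earlier ones, and Section \ref{sec:conclusions} sums up. The complete proofs are in the two appendices.

\section{Problem Setting}\label{sec:setting}

We adopt the setting of \cite{SC} and its numbering of the assumptions. Throughout, $\norm{\cdot}$ is the Euclidean norm for vectors and the Frobenius norm for matrices, so it is submultiplicative. The probability space is taken to be complete.

\subsection{Stochastic Linear State-Space Model}

The observed states $x_k\in\R^{d_x}$ and the inputs $u_k$ satisfy
\begin{equation}\label{eq:lss}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=Fx_k+Gr_k,\qquad k\ge0,
\end{equation}
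where $w_k$ is the noise, $r_k$ is a reference signal, and $A$, $B$ are unknown.

\subsection{Matrix-Variate Regression Formulation}

With $y_k\doteq x_{k+1}$, system \eqref{eq:lss} is a special case of the regression
\begin{equation}\label{eq:reg}
y_k\tr=\varphi_k\tr\Theta^*+w_k\tr,\qquad \Theta^*\in\R^{d\times d_x}.
\end{equation}
\emph{Direct} identification uses $\varphi_k\doteq(x_k\tr,u_k\tr)\tr$ and $\Theta^*\doteq[A,\,B]\tr$. \emph{Indirect} identification uses $\varphi_k\doteq(x_k\tr,r_k\tr)\tr$ and $\Theta^*\doteq[A+BF,\,BG]\tr$. In both cases $y_k$ is a subvector of $\varphi_{k+1}$, and therefore
\begin{equation}\label{eq:noise}
\norm{w_k}\le\norm{\varphi_{k+1}}+\norm{\Theta^*}\,\norm{\varphi_k}.
\end{equation}
Stacking \eqref{eq:reg} for $k=0,\dots,n-1$ gives $Y=\Phi\Theta^*+W$, where the dependence of the matrices on $n$ is suppressed.

\subsection{Core Assumptions}

The user also has \emph{instrumental variables} $\psi_k\in\R^d$, which are stacked as $\Psi\doteq(\psi_0,\dots,\psi_{n-1})\tr$. Let
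\[
P_n\doteq\tfrac1n\Psi\tr\Psi,\qquad V_n\doteq\tfrac1n\Psi\tr\Phi.
\]
The following are assumed for each sample size under consideration.
\begin{description}
\item[A1.] The vectors $\{w_k\}$ are independent, and each $w_k$ has the law of $-w_k$.
\item[A2.] $\Psi$ is independent of $W$.
\item[A3.] $V_n$ is almost surely (a.s.) invertible.
\end{description}
Under A3, $\Psi$ has rank $d$, so $P_n$ is a.s.\ positive definite. The regressors are allowed to depend on the noise.

\section{Matrix-Variate SPS with Instrumental Variables}\label{sec:sps}

\subsection{Intuitive Idea of the Argument}

SPS correlates the instruments with the residuals of a candidate parameter. It compares this \emph{reference sum} with \emph{perturbed sums}, in which the signs of the residuals are changed at random.

The perturbed sums are easy to analyze: once the data are fixed, they are sums of constants with independent random signs. At the true parameter, the reference sum is exchangeable with them. For a fixed $n$, this makes its rank uniform. As $n\to\infty$, it means that the reference sum inherits their convergence to zero, so it needs no estimate of its own.

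\subsection{Formal Confidence Region Construction}

Fix integers $m>q>0$. Let $\alpha_{i,k}$, for $1\le i<m$ and $k\ge0$, be \emph{random signs}, that is, independent variables uniform on $\{-1,1\}$. Let $\pi$ be a uniform random permutation of $\{0,\dots,m-1\}$. The signs, the permutation and the data $\{\varphi_k,\psi_k,w_k\}$ are mutually independent. As in the consistency proof of \cite{SC}, the same sign sequences serve for all $n$.

Put $\alpha_{0,k}\doteq1$ and, for $0\le i<m$,
\[
\Lambda_i\doteq\operatorname{diag}(\alpha_{i,0},\dots,\alpha_{i,n-1}),\qquad
S_i(\Theta)\doteq\tfrac1nP_n^{-1/2}\Psi\tr\Lambda_i(Y-\Phi\Theta).
\]
The $m$ pairs $(\norm{S_i(\Theta)}^2,\pi(i))$ are distinct. Sort them in increasing lexicographic order, and let $\mathcal R(\Theta)\in\{1,\dots,m\}$ be the position of the pair with $i=0$. The MIV-SPS confidence region is
\[
\Upsilon_n\doteq\big\{\Theta\in\R^{d\times d_x}:\mathcal R(\Theta)\le m-q\big\}.
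\]

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Exact Coverage Probability}

The first guarantee is Theorem 1 of \cite{SC}.

\begin{theorem}\label{thm:exact}
If A1--A3 hold, then $\PP(\Theta^*\in\Upsilon_n)=1-q/m$.
\end{theorem}

We prove it in \ref{app:exact}. The noises need not have moments or densities, and ties may have positive probability.

\subsection{Strong Consistency}

Five further assumptions are made in \cite{SC} for the second guarantee.
\begin{description}
\item[A4.] $P_n\to P$ a.s., where $P$ is positive definite.
\item[A5.] $V_n\to V$ a.s., where $V$ is invertible.
\item[A6.] $\sum_{k\ge1}\norm{\varphi_k}^4/k^2<\infty$ a.s.
\item[A7.] $\sum_{k\ge1}\norm{\psi_k}^4/k^2<\infty$ a.s.
\item[A8.] $\sum_{k\ge1}(\E\norm{w_k}^2)^2/k^2<\infty$.
\end{description}
Write $\mathcal B_\varepsilon(\Theta^*)\doteq\{\Theta:\norm{\Theta-\Theta^*}\le\varepsilon\}$.

\begin{theorem}\label{thm:consistent}
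Suppose that either
\begin{itemize}
\item[\textup{(a)}] the data come from the state-space model \eqref{eq:lss}, in direct or indirect form, and A1--A6 hold; or
\item[\textup{(b)}] the data come from an arbitrary regression \eqref{eq:reg}, and A1--A8 hold.
\end{itemize}
Then, for every $\varepsilon>0$,
\[
\PP\bigg(\bigcup_{k=1}^\infty\bigcap_{n=k}^\infty\big\{\Upsilon_n\subseteq\mathcal B_\varepsilon(\Theta^*)\big\}\bigg)=1.
\]
\end{theorem}

We prove it in \ref{app:consistent}. Case (b) is Theorem 2 of \cite{SC} in full generality. Case (a) shows that A7 and A8 can be omitted for the systems studied there. The growth of the noise is then restricted only along sample paths, through A6 and \eqref{eq:noise}.

\section{Comparison with Earlier Proofs}\label{sec:comparison}

\subsection{Exact Coverage}

The proof in \cite{SC}, which follows \cite{CCW,Volpe}, uses four lemmas, three of them quoted. It factors each noise vector into a sign and an independent remainder, conditions on the remainders, shows that the products of signs are again independent, and invokes the uniform ordering of i.i.d.\ variables.

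Identity \eqref{eq:cos} and a count replace these steps. The identity is the familiar characteristic function of a sum with random signs, integrated against a symmetric law. The count is the classical one for randomization tests \cite{Hoeffding,HG}. The group-based proofs in \cite{HG,Dobriban} are short as well, and our gain over them is modest: the symmetry is read off a formula, with no group translation, orbit or extra randomization.

\subsection{Strong Consistency}

The main simplification concerns Theorem \ref{thm:consistent}, where three parts of the proofs in \cite{Volpe,SC} are removed.

First, those proofs apply a strong law to each of $\Psi\tr W$, $\Psi\tr\Lambda_iW$ and $\Psi\tr\Lambda_i\Phi$, under two different conditionings. We estimate only $\Psi\tr\Lambda_i[\Phi,\,W]$, for $i\ge1$, with all the data fixed. By \eqref{eq:noise} the noise can be treated as one more regressor, which is why A8 is not needed in case (a).

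Second, Kolmogorov's strong law is not used. Since only signs are random, a fourth moment is available, and one reflection completes the estimate. This is why A4 can do the work of A7.

Third, there is no pointwise stage. The limit of $\norm{S_0(\Theta)}$ is never computed, and neither the continuity of the matrix square root nor a singular value decomposition is needed.

The individual tools are classical. L\'evy's reflection inequality and the reduction of symmetric summands to random signs can be found in \cite{Kahane}. Lemma \ref{lem:signs} is a simple strong law of the higher-moment type going back to Brunk \cite{Brunk}. Inequality \eqref{eq:absorb} condenses the last step of \cite{Volpe,SC}, and a similar self-bounding inequality is used for a mean vector in \cite{Zinovev}.

\section{Conclusions}\label{sec:conclusions}

The \emph{exact coverage} and the \emph{strong consistency} of MIV-SPS were derived from two short lemmas, both proved in full. Exchangeability gives the first property and removes the reference sum from the analysis of the second. For closed-loop state-space models, the only growth condition left is the one on the regressors.

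\appendix

\section{Proof of Theorem \ref{thm:exact} (Exact Confidence)}\label{app:exact}

Random objects are \emph{exchangeable} if permuting them does not change their joint law.

\begin{lemma}\label{lem:exch}
Under A1, the $m$ sequences $(\alpha_{i,k}w_k)_k$, $0\le i<m$, are exchangeable.
\end{lemma}

\begin{proof}
The tuples $(\alpha_{0,k}w_k,\dots,\alpha_{m-1,k}w_k)$ are independent across $k$, so it suffices to treat one of them. Averaging over the signs first, we find that its characteristic function is
\begin{equation}\label{eq:cos}
\E\bigg[e^{\sqrt{-1}\,t_0\tr w_k}\prod_{i=1}^{m-1}\cos(t_i\tr w_k)\bigg]
=\E\bigg[\prod_{i=0}^{m-1}\cos(t_i\tr w_k)\bigg].
\end{equation}
The equality holds because the imaginary part of the left integrand is a bounded odd function of $w_k$. The right side is symmetric in $t_0,\dots,t_{m-1}\in\R^{d_x}$, and a characteristic function determines the law.
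\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We have $S_i(\Theta^*)=\frac1nP_n^{-1/2}\Psi\tr\Lambda_iW$, which is the same function of $(\Psi,\Lambda_iW)$ for every $i$. The three objects $\Psi$, $(\Lambda_iW)_i$ and $(\pi(i))_i$ are independent. The last two are exchangeable tuples, by Lemma \ref{lem:exch} and the uniformity of $\pi$. Hence the pairs $(\norm{S_i(\Theta^*)}^2,\pi(i))$ are exchangeable, and each is among the $m-q$ smallest with the same probability, $\PP(\Theta^*\in\Upsilon_n)$. Exactly $m-q$ of these $m$ events occur, so $m\,\PP(\Theta^*\in\Upsilon_n)=m-q$.
\end{proof}

\section{Proof of Theorem \ref{thm:consistent} (Strong Consistency)}\label{app:consistent}

Let $\D\doteq\{1,2,4,8,\dots\}$. Summing a geometric series gives
\begin{equation}\label{eq:geom}
\sum_{N\in\D,\;N\ge k}N^{-2}\le 2k^{-2},\qquad k\ge1.
\end{equation}

\begin{lemma}\label{lem:signs}
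Let $\{\alpha_k\}$ be random signs, let $\{c_k\}$ be real constants, and put $v_N\doteq N^{-2}\sum_{k=1}^Nc_k^2$. If $\sum_{N\in\D}v_N^2<\infty$, then $\frac1n\sum_{k=0}^{n-1}\alpha_kc_k\to0$ a.s.
\end{lemma}

\begin{proof}
The term $k=0$ does not affect the limit. Let $T_n\doteq\sum_{k=1}^n\alpha_kc_k$ and $M_N\doteq\max_{n\le N}|T_n|$, and fix $t>0$. Given a sign pattern with $M_N>t$, reverse its signs after the first time $\tau$ at which $|T_\tau|>t$. This map is an involution on such patterns, and it turns $T_N$ into $2T_\tau-T_N$. These two numbers have average $T_\tau$, so at least one exceeds $t$ in absolute value. Thus $\PP(M_N>t)\le2\,\PP(|T_N|>t)$ for all $t>0$, and so $\E M_N^4\le2\,\E T_N^4$.

Expanding the fourth power gives $\E T_N^4=3\big(\sum_{k=1}^Nc_k^2\big)^2-2\sum_{k=1}^Nc_k^4$, whence
\[
\E\sum_{N\in\D}(M_N/N)^4\le6\sum_{N\in\D}v_N^2<\infty.
\]
Therefore $M_N/N\to0$ a.s.\ along $\D$. This proves the claim, as $|T_{n-1}|/n\le2M_N/N$ for $N/2<n\le N$.
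\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
Let $Q_{i,n}\doteq\frac1n\Psi\tr\Lambda_i\Phi$ and $U_{i,n}\doteq\frac1n\Psi\tr\Lambda_iW$. Then $Q_{0,n}=V_n$ and, with $\Delta\doteq\Theta^*-\Theta$,
\begin{equation}\label{eq:affine}
P_n^{1/2}S_i(\Theta)=Q_{i,n}\Delta+U_{i,n}.
\end{equation}
We treat case (a) first.

\medskip\noindent\emph{The perturbed sums.}
Let $z_k\doteq(\varphi_k\tr,w_k\tr)\tr$. By A6 and \eqref{eq:noise}, and by taking the trace in A4, almost every realization of the data satisfies
\[
\sum_{k\ge1}\frac{\norm{z_k}^4}{k^2}<\infty
\qquad\text{and}\qquad
L\doteq\sup_{N\ge1}\frac1N\sum_{k=1}^N\norm{\psi_k}^2<\infty.
\]
Fix such a realization, and let $c_k$ be the entry of $\psi_kz_k\tr$ in any fixed position. Then $v_N\le LN^{-1}\max_{1\le k\le N}\norm{z_k}^2$, so \eqref{eq:geom} gives
\begin{equation}\label{eq:check}
\sum_{N\in\D}v_N^2\le L^2\sum_{N\in\D}\frac1{N^2}\sum_{k=1}^N\norm{z_k}^4
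\le2L^2\sum_{k\ge1}\frac{\norm{z_k}^4}{k^2}<\infty.
\end{equation}
The signs are independent of the data. Hence, by Lemma \ref{lem:signs} and Fubini's theorem,
\begin{equation}\label{eq:limit}
[Q_{i,n},\,U_{i,n}]=\frac1n\sum_{k=0}^{n-1}\alpha_{i,k}\psi_kz_k\tr\to0\quad\text{a.s.},\qquad 1\le i<m.
\end{equation}

\medskip\noindent\emph{The reference sum.}
By Lemma \ref{lem:exch} and A2, the sequences $(\psi_k,w_k)_k$ and $(\psi_k,\alpha_{1,k}w_k)_k$ have the same finite-dimensional distributions, hence the same law. So do the sequences $(U_{0,n})_n$ and $(U_{1,n})_n$. Thus $U_{0,n}\to0$ a.s.\ as well.

\medskip\noindent\emph{The region.}
If $\Theta\in\Upsilon_n$, then $\mathcal R(\Theta)<m$, so $\norm{S_0(\Theta)}\le\norm{S_i(\Theta)}$ for some $i\ge1$. By \eqref{eq:affine},
\[
\norm{V_n\Delta+U_{0,n}}\le\kappa_n\norm{Q_{i,n}\Delta+U_{i,n}},
\]
where $\kappa_n\doteq\norm{P_n^{1/2}}\,\norm{P_n^{-1/2}}=(\operatorname{tr}P_n\,\operatorname{tr}P_n^{-1})^{1/2}$. Consequently
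\begin{equation}\label{eq:absorb}
\norm{\Delta}\le\norm{V_n^{-1}}\,\norm{V_n\Delta}\le\eta_n\,(1+\norm{\Delta}),
\end{equation}
where
\[
\eta_n\doteq\norm{V_n^{-1}}\Big(\norm{U_{0,n}}+\kappa_n\max_{1\le i<m}\big(\norm{Q_{i,n}}+\norm{U_{i,n}}\big)\Big)
\]
does not depend on $\Theta$. By A4 and A5, $\kappa_n$ and $\norm{V_n^{-1}}$ have finite limits, so $\eta_n\to0$ a.s. Once $\eta_n\le1/2$, inequality \eqref{eq:absorb} gives $\Upsilon_n\subseteq\mathcal B_{2\eta_n}(\Theta^*)$. This proves case (a).

\medskip\noindent\emph{Case} (b).
The state equation was used only to check the hypothesis of Lemma \ref{lem:signs}. For the entries of $\psi_k\varphi_k\tr$, estimate \eqref{eq:check} still holds with $\varphi_k$ in place of $z_k$. For the entries of $\psi_kw_k\tr$, we get from \eqref{eq:geom} and A2 that
\[
\E\bigg[\sum_{N\in\D}v_N\,\bigg|\,\{\psi_k\}\bigg]
\le2\sum_{k\ge1}\frac{\norm{\psi_k}^2\,\E\norm{w_k}^2}{k^2}
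\le\sum_{k\ge1}\frac{\norm{\psi_k}^4+(\E\norm{w_k}^2)^2}{k^2},
\]
which is a.s.\ finite by A7 and A8. Hence $\sum_{N\in\D}v_N$ is a.s.\ finite, and so is $\sum_{N\in\D}v_N^2$. This gives \eqref{eq:limit}, and the rest of the proof is unchanged.
\end{proof}

\end{document}
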